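# A Short Proof that Adaptive Quantization Thresholds Are Asymptotically Unbiased for an On-Grid Parameter in Symmetric Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—One-bit adaptive quantization (AQ) of a noisy position parameter in a wireless sensor network is revisited. Wang, Li, and Fang stated that the mean of the AQ threshold tends to the parameter when the noise is independent and identically distributed with a symmetric density and the parameter is an integer multiple of the stepsize. We give a short, complete proof under these conditions. The bias is an odd function of the initial error, and a single induction bounds it by a geometrically shrinking multiple of the function $2^k+A\sqrt{k}$. No path counting, hitting time, stationary distribution, or probabilistic limit theorem is used. The proof needs no moment assumption on the noise, and it shows that the bias decays exponentially in the sensor index.**

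***Index Terms*—Wireless sensor network, adaptive quantization, non-parametric estimation, Lyapunov function.**

## I. Introduction

When each node of a wireless sensor network (WSN) may transmit only one bit, the quality of an estimate depends strongly on where the quantization thresholds are placed. The adaptive quantization (AQ) scheme of [1], [2] moves the threshold up or down by a fixed step after every transmission. The same recursion appears in up-and-down experiments [3], [4], delta modulation [5], and recursive median estimation [6].

In [7], Wang, Li, and Fang built a non-parametric estimator on the following property. If the noise is independent and identically distributed (i.i.d.) with a symmetric probability density function (PDF), and the parameter is an integer multiple of the stepsize, then the expected threshold tends to the parameter. Their argument pairs the paths that follow a visit to the parameter, but it does not control the paths that have not yet made such a visit. In [6], the recursion was treated as a periodic Markov chain and shown to converge cyclically to a stationary distribution. The property can also be reached from there, by way of the ergodic theory of Markov chains.

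In this paper, we prove the property directly, under the same conditions and with an exponential rate. Symmetry makes the bias vanish when the threshold starts at the parameter. It is therefore enough to find a function that dominates the error and contracts in mean on one side of the parameter, and we write one down.

The ingredients have well-known sources. The use of symmetry is due to [7]. Drift inequalities go back to Foster [8], and a geometric drift inequality off a single state was combined with coupling in [9] to obtain convergence rates. Concave functions such as the square root are standard test functions for walks without drift [10]. A Lyapunov function with one shape near the target and an exponential shape far from it was applied to quantile estimation in [11]. Our contribution is a combination of these ideas that reduces the result of [7] to one induction. No cited result is used in the proofs.

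Section II fixes the model. Section III states the result and a consequence for the estimator of [7]. Section IV compares the proof with the existing approaches, and Section V concludes. The proofs are in the appendices.

## II. Problem Formulation

The $n$th sensor observes

$$x_n=\theta+w_n,\qquad n=1,2,\cdots, \tag{1}$$

where $\theta$ is the unknown position parameter. The noise samples $w_n$ are i.i.d., with a PDF that is symmetric about zero. Nothing else is assumed. In particular, the PDF may have bounded support or vanish around the origin, and the finite variance assumed in [7] is not required.

Sensor $n$ compares $x_n$ with a threshold $\tau_n$ and transmits

$$b_n=\begin{cases}1, & \text{if } x_n\ge\tau_n,\\ -1, & \text{if } x_n<\tau_n.\end{cases} \tag{2}$$

The problem is to determine the limit of the bias $E\{\tau_n\}-\theta$ when the thresholds are generated by AQ.

## III. Proposed Analysis

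### A. AQ

Given a stepsize $\Delta>0$, the AQ thresholds are

$$\tau_1=0,\qquad \tau_{n+1}=\tau_n+\Delta b_n. \tag{3}$$

Suppose that $\theta/\Delta$ is an integer. Then the normalized error $s_n=(\tau_n-\theta)/\Delta$ is a Markov chain on the integers. From state $k$ it moves to $k+1$ with probability

$$p_k=P\{w_1\ge k\Delta\}, \tag{4}$$

and otherwise to $k-1$. Since the noise has a symmetric PDF,

$$p_{-k}=1-p_k,\qquad p_k\le\tfrac12\ \text{ for } k\ge 1,\qquad \lim_{k\to\infty}p_k=0. \tag{5}$$

These are the only properties of the noise distribution that we use.

### B. Threshold Analysis

The following is Proposition 1 of [7], with a rate added.

*Proposition 1:* Let the noise be i.i.d. with a symmetric PDF, and let $\theta$ be an integer multiple of $\Delta$. Then

$$\lim_{n\to\infty}E\{\tau_n\}=\theta. \tag{6}$$

Moreover, there are constants $A>0$ and $\rho\in(0,1)$, depending only on $\Delta$ and the noise PDF, such that, with $K=|\theta|/\Delta$,

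$$|E\{\tau_n\}-\theta|\le\Delta\big(2^K+A\sqrt K\big)\rho^{\,n-1},\qquad n\ge1. \tag{7}$$

*Proof:* Given in Appendix A. ■

*Remark:* In [7], the limit (6) carries the qualifier "with probability 1," which can be omitted because $E\{\tau_n\}$ is not random. The condition on $\theta$ cannot simply be dropped. If $\theta=\Delta/2$ and $|w_n|\le\Delta/4$, the thresholds alternate between $0$ and $\Delta$ forever. The constants in (7) are not optimized.

### C. AQ-Based Non-Parametric Estimator

With $N$ sensors, the estimator of [7] discards the first $\check M$ thresholds and averages the rest:

$$\hat\theta=\frac1{N-\check M}\sum_{n=\check M+1}^{N}\tau_n. \tag{8}$$

For fixed positive integers $L$ and $\lambda$, the *zero-crossing rule* of [7] selects the $\lambda$th index $m$ at which $b_m+\cdots+b_{m+L-1}=0$. Call this index $M^*$, with $M^*=\infty$ if there is none. A data-dependent index is not covered by (6) alone, but it can be handled with the same test function. The next result is not needed for Proposition 1.

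*Corollary 1:* Under the conditions of Proposition 1, let $\check M\in\{0,\cdots,N-1\}$ be a possibly data-dependent index such that

$$\lim_{N\to\infty}E\left\{\frac{\check M}{N-\check M}\right\}=0. \tag{9}$$

Then $E\{\hat\theta\}\to\theta$ as $N\to\infty$. Condition (9) holds for $\check M=\min(M^*,\lfloor N/2\rfloor)$ when $L$ is even.

*Proof:* Given in Appendix B. ■

## IV. Comparison with Existing Approaches

We first consider the argument of [7]. Let $H$ be the first index at which the threshold equals $\theta$. Pairing the paths after time $H$ gives

$$E\{\tau_n\}-\theta=E\{(\tau_n-\theta)\mathbf 1_{\{H>n\}}\}. \tag{10}$$

Two further steps are needed to complete this route.

1. One must show that $H$ is finite almost surely. In [7], this is inferred from the vanishing probability of each infinite path that avoids $\theta$. That does not suffice, because there can be uncountably many such paths.
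2. One must show that the right side of (10) tends to zero, which does not follow from the first step. The fair random walk, with $p_k=1/2$ for all $k$, is symmetric and reaches every state almost surely, yet its mean never moves.

In Appendix A, a one-line identity replaces the pairing of paths, and neither of these two steps arises.

We next consider the route through the stationary distribution. In [6], positive recurrence is obtained from Foster's criterion, and the convergence theorem for periodic chains is then applied. To deduce (6), one must also check that the limit on each parity class is symmetric, allow for transient states when the noise is bounded, and pass from convergence in distribution to convergence of means. That route identifies the whole limiting distribution, which ours does not. For the mean, Appendix A needs only the concavity of the square root, one elementary limit, and an induction.

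## V. Conclusion

We have given an elementary proof that the AQ thresholds are asymptotically unbiased when the noise is i.i.d. with a symmetric PDF and the parameter is an integer multiple of the stepsize. Under these conditions, the bias decays exponentially without any moment assumption. The threshold-averaging estimator is then also asymptotically unbiased, provided that the number of discarded thresholds satisfies (9).

## Appendix A: Proof of Proposition 1

Define the one-step averaging operator

$$Qf(k)=p_kf(k+1)+(1-p_k)f(k-1). \tag{11}$$

Let $m_n(k)$ be the mean of the chain after $n$ steps from state $k$. Then $m_0(k)=k$, and conditioning on the first step gives $m_{n+1}=Qm_n$.

*Step 1 (symmetry).* If $f$ is odd, then so is $Qf$, because by (5)

$$Qf(-k)=(1-p_k)f(-k+1)+p_kf(-k-1)=-Qf(k).$$

Hence every $m_n$ is odd. In particular, $m_n(0)=0$.

*Step 2 (a contracting function).* Put $g(k)=2^k$ and $h(k)=\sqrt k$ for $k\ge0$. For $k\ge1$,

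$$Qg(k)=\frac{1+3p_k}{2}\,g(k),\qquad Qh(k)\le\frac{\sqrt{k+1}+\sqrt{k-1}}{2}<h(k), \tag{12}$$

where the inequalities use $p_k\le1/2$ and strict concavity. Since $p_k\to0$, we have $Qg(k)<g(k)$ for all but finitely many $k\ge1$. Choose $A>0$ so large that

$$V(k)=2^k+A\sqrt k$$

satisfies $QV(k)<V(k)$ at these finitely many exceptions. This is possible because $Qh(k)<h(k)$. At every other $k\ge1$, the same inequality holds term by term.

The ratio $QV(k)/V(k)$ is thus below $1$ for every $k\ge1$. It tends to $1/2$ as $k\to\infty$, by (12) and $\sqrt k/2^k\to0$. Therefore

$$\rho=\sup_{k\ge1}\frac{QV(k)}{V(k)}<1. \tag{13}$$

*Step 3 (induction).* We claim that

$$|m_n(k)|\le\rho^nV(k)\qquad\text{for all } n\ge0,\ k\ge0. \tag{14}$$

For $n=0$, this follows from $k\le2^k$. Assume (14) for some $n$. At $k=0$, Step 1 gives $m_{n+1}(0)=0$. At $k\ge1$, both neighbors $k\pm1$ are nonnegative, so

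$$|m_{n+1}(k)|=|Qm_n(k)|\le\rho^n\,QV(k)\le\rho^{n+1}V(k).$$

This proves (14). Since $s_1=-\theta/\Delta$ and $m_{n-1}$ is odd, $|E\{\tau_n\}-\theta|=\Delta|m_{n-1}(K)|$. Hence (14) gives (7), and (6) follows. ■

## Appendix B: Proof of Corollary 1

Applying (13) and symmetry when $s_n\neq0$, and noting that $|s_{n+1}|=1$ when $s_n=0$, we obtain

$$E\{V(|s_{n+1}|)\}\le\rho\,E\{V(|s_n|)\}+V(1).$$

So $E\{V(|s_n|)\}$ is bounded in $n$. Since $k^2\le2V(k)$ for integers $k\ge0$, the constant $B=\sup_nE\{s_n^2\}$ is finite.

Let $a_n=\mathbf 1_{\{n>\check M\}}/(N-\check M)$. Then $(\hat\theta-\theta)/\Delta=\sum_{n=1}^Na_ns_n$ and

$$\sum_{n=1}^N\Big(a_n-\frac1N\Big)^2=\frac{\check M}{N(N-\check M)}.$$

Writing $a_n=1/N+(a_n-1/N)$ and applying the Cauchy–Schwarz inequality to the second part gives

$$\frac{|E\{\hat\theta\}-\theta|}{\Delta}\le\frac1N\sum_{n=1}^N|E\{s_n\}|+\sqrt{B\,E\left\{\frac{\check M}{N-\check M}\right\}}. \tag{15}$$

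The two terms tend to zero by (6) and (9), respectively.

Now let $L$ be even. The window sum $b_m+\cdots+b_{m+L-1}=s_{m+L}-s_m$ is even and changes by at most $2$ when $m$ increases by one. It therefore cannot change sign without vanishing. If $M^*=\infty$, the sum is eventually always positive or always negative, which forces $|s_n|\to\infty$. By Fatou's lemma and $B<\infty$, this event has probability zero.

Finally, for $\check M=\min(M^*,\lfloor N/2\rfloor)$, we have $\check M/(N-\check M)\le\min(1,2M^*/N)$. Condition (9) follows by bounded convergence. ■
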